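\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\bra}[1]{\langle #1|}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\ii}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\poly}{\mathrm{poly}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cV}{\mathcal{V}}
\newcommand*{\sW}{\mathsf{W}}
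\newcommand*{\sC}{\mathsf{C}}
\newcommand*{\sR}{\mathsf{R}}
\newcommand*{\trans}{\mathsf{T}}
\allowdisplaybreaks

\title{The power of the ZZ feature map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The case for quantum neural networks rests largely on the belief that their data encoding cannot be reproduced classically. For the standard encoding, the ZZ feature map, efficient classical algorithms are now known at constant depth, and it has been open whether greater depth restores any advantage. We prove that at polynomial depth the ZZ feature map is universal. Once the data is rescaled, shifted and padded with constants, it reproduces every polynomial-size quantum feature map to inverse polynomial accuracy. The circuit itself is unchanged: all layers are identical, the couplings are products of bounded features, and the initial state is fixed. Consequently, estimating its kernel, or the output of the quantum neural network of Abbas et al., is complete for quantum polynomial time. If factoring is subexponentially hard, efficient classical simulation fails already at polylogarithmic depth. We then give a learning task on which a network with this feature map provably has a flat Fisher information spectrum, has essentially full effective dimension, and is trained by logarithmically many gradient steps from a random start. On the same task, no polynomial-size classical network does noticeably better than guessing unless discrete logarithms are classically easy.
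\end{abstract}

\section{Introduction}
A quantum model sees its data only through the states in which the data is encoded. The choice of encoding, called the \emph{feature map}, therefore limits everything that the model can learn~\cite{havlicek,schuld}. One choice has become standard. The \emph{ZZ feature map} of Havl\'i\v{c}ek et al.~\cite{havlicek} alternates Hadamard gates with diagonal gates whose angles are the features and their pairwise products. It is built into Qiskit and is a common benchmark for quantum kernels~\cite{huang,slattery}.

Abbas et al.~\cite{abbas} placed this feature map at the centre of their comparison of quantum and classical neural networks. In their experiments, a network built on it has a more even Fisher information spectrum, a higher \emph{effective dimension} and a lower training loss than classical networks with equally many parameters. These benefits diminish when a product encoding is used instead. The authors associate them with the expectation that the ZZ feature map becomes classically intractable as its depth and width grow. To our knowledge, this has never been proved at any depth for the additive errors that matter in learning.

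The available evidence points the other way. Numerical studies find that well-tuned quantum kernels are close to classical ones~\cite{slattery}, and related shallow circuits can be simulated on planar and bipartite graphs~\cite{forrelation}. Most recently, it was shown in~\cite{iqp} that kernels whose angles factorise into products of features can be computed efficiently for any fixed number of layers. That work notes that a separation might reappear when the number of layers grows, and leaves this unproven. There are reasons to doubt it. On $S$ qubits, the whole circuit is determined by $S$ bounded numbers, however deep it is. The coupling matrix has rank one, the local fields are tied to the couplings, and one layer is repeated without change.

Proofs of quantum advantage have instead used feature maps designed for the purpose. Liu, Arunachalam and Temme~\cite{liu} build Shor's algorithm into the encoding. J\"ager and Krems~\cite{jager} obtain a $\mathsf{PromiseBQP}$-complete classifier from the $k$-Forrelation circuit~\cite{aaronson}, in which the data specifies a different diagonal gate for every layer. Gil-Fuster et al.~\cite{gilfuster} construct variational models that are both trainable and classically hard. Universality results for simple Ising-type dynamics do not apply either. They store the program in a time-dependent control~\cite{lloyd,werner}, while autonomous models store it in tailored interactions~\cite{feynman} or in the initial state~\cite{impurity}. The ZZ feature map offers none of these resources.

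We show that it needs none of them. At polynomial depth, the ZZ feature map reproduces \emph{every} efficient quantum feature map, and the only preprocessing is to rescale the data, shift it and append constant features. The constants hold the program. The qubits that encode them precess slowly and exert a time-dependent field on the others, which we shape by Fourier synthesis. This proves the hardness at growing depth anticipated in~\cite{abbas} and answers the question left in~\cite{iqp}. It also shows that any advantage attainable with an efficient quantum kernel, and robust to inverse polynomial error, is attainable with the standard one. Finally, we use it to prove that the three properties sought in~\cite{abbas}, namely high effective dimension, fast training and an advantage over classical networks, can hold simultaneously for this feature map.

Section~\ref{sec_model} fixes the model. Section~\ref{sec_universal} states the universality theorem, explains its mechanism and derives the consequences for classical simulation. Section~\ref{sec_capacity} treats capacity and trainability. All proofs are in the appendices.

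\section{Quantum neural networks and their feature map}\label{sec_model}
Let $X_j,Y_j,Z_j$ denote the Pauli operators on qubit $j$, and let $\mathrm H$ be the Hadamard gate. Features take values in a bounded interval $I$ of positive length. The ZZ feature map of \emph{depth} $r$ sends $x\in I^S$ to
\begin{align}\label{eq_map}
\ket{\psi_x}:=\big(U_x\mathrm H^{\otimes S}\big)^r\ket0^{\otimes S},\qquad
U_x:=\exp\Big(\ii\lambda\sum_{j}x_jZ_j+\ii\lambda\sum_{j<k}(c-x_j)(c-x_k)Z_jZ_k\Big).
\end{align}
Its kernel is $\cK(x,x'):=|\langle\psi_x|\psi_{x'}\rangle|^2$.\footnote{As in~\cite{havlicek} and in Qiskit, every layer includes the Hadamard gates. Repeating only the diagonal gates would merely rescale $\lambda$.} The rational number $\lambda\neq0$ and the centre $c\in\{0,\pi\}$ are conventions. Throughout, we fix $(\lambda,c,I)$ such that
\begin{align}\label{eq_assumption}
\lambda c\in\pi\Z\qquad\text{and}\qquad c\in I ,
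\end{align}
and allow constants to depend on this choice. The circuit drawn in~\cite[Appendix~A.1]{abbas} has $(\lambda,c,I)=(-\frac12,0,[-1,1])$, and the angles of~\cite{havlicek} correspond to $(1,\pi,(0,2\pi])$. The Qiskit default is $(\lambda,c)=(-1,\pi)$, which satisfies~\eqref{eq_assumption} on $[0,\pi]$ or $[0,2\pi]$, for example.

The network of~\cite{abbas} applies to $\ket{\psi_x}$ a layer of trainable gates $\mathrm{RY}(\theta_j)=\ee^{-\ii\theta_jY/2}$. This is followed by $D$ blocks, each consisting of CNOT gates from $j$ to $k$ for all $j<k$, ordered by target, and a further $\mathrm{RY}$ layer. All qubits are then measured. The output is $y=+1$ if the outcome has even parity and $y=-1$ otherwise, which defines a statistical model $p(y|x;\theta)$.

By the \emph{size} of a classical network we mean the size of a Boolean circuit that evaluates it. Lower bounds on size thus apply to all topologies, to all efficiently computable activation functions at polynomial precision, and to all training methods.

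\section{Universality and hardness of the ZZ feature map}\label{sec_universal}
We first specify the encodings to be reproduced, and then show that~\eqref{eq_map} reproduces all of them.

\subsection{General feature maps}
\begin{definition}
A \emph{feature circuit} of size $m$ acts on $\ell\le m$ qubits and takes an input $u\in[-1,1]^\ell$. It is a product of at most $m$ gates of the form
\begin{align*}
\ee^{\ii\alpha X_j},\qquad \ee^{\ii\alpha Y_j},\qquad \ee^{\ii\alpha X_jX_k},\qquad \ee^{\ii\alpha u_jZ_j},
\end{align*}
with fixed, efficiently computable angles $\alpha\in[-\pi,\pi]$. We write $\ket{\phi_u}$ for its output on $\ket0^{\otimes\ell}$.
\end{definition}

The first three types generate all one- and two-qubit gates with constant overhead~\cite{barenco}. The definition therefore includes all data re-uploading circuits~\cite{reupload} with polynomially bounded weights. On bit strings it includes every efficient encoding. Indeed, the gates $\ee^{\ii\pi u_jX_j/2}$ write $u$ into a register, any circuit may then act conditioned on that register, and the same gates erase it again.

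Our simulation uses one additional qubit to store a parity, through the isometry
\begin{align*}
J\ket{z_1,\dots,z_\ell}:=\ket{z_1,\dots,z_\ell,\,z_1\oplus\dots\oplus z_\ell}.
\end{align*}
This preserves inner products and the distribution of $z$. For states or unitaries, we write $v\approx_\varepsilon v'$ if $\|v-\ee^{\ii\alpha}v'\|\le\varepsilon$ for some real $\alpha$.

\subsection{Universality}
\begin{theorem}[Universality of the ZZ feature map]\label{thm_universal}
There is a constant $C$ with the following property. Consider a feature circuit of size $m$ on $\ell$ qubits and let $\varepsilon\in(0,\frac12]$. Let $r\ge(m/\varepsilon)^C$ be a multiple of $4$, and let $S\ge r^5$. Then there are a vector $x^0\in\R^S$, a scalar $\eta\ne0$ and a product state $\ket\chi$ of $S-\ell-1$ qubits such that, for every $u\in[-1,1]^\ell$, the point
\begin{align}\label{eq_preprocess}
x(u):=x^0+\eta\,(u_1,\dots,u_\ell,0,\dots,0)
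\end{align}
lies in $I^S$ and
\begin{align*}
\ket{\psi_{x(u)}}\approx_\varepsilon J\ket{\phi_u}\otimes\ket\chi .
\end{align*}
In particular, $\big|\cK(x(u),x(u'))-|\langle\phi_u|\phi_{u'}\rangle|^2\big|\le4\varepsilon$ for all $u,u'$. The numbers $x^0$ and $\eta$ can be computed classically, to any inverse polynomial precision, in time $\poly(S)$.
\end{theorem}

Appendix~\ref{app_universal} contains the proof. No information is hidden in high-precision numbers: since $\|\psi_x-\psi_{x'}\|=O(rS^2)\|x-x'\|_\infty$, the features may be rounded to $O(\log S)$ bits. The theorem shows, for instance, that the kernels of~\cite{liu} and~\cite{jager} are, up to inverse polynomial error, restrictions of the ZZ kernel to affine subspaces.

\paragraph{How constant features hold a program}
Let $T=r/2$, and let $a_j$ be the deviation of $x_j$ from $c$ in suitable units. Two layers of~\eqref{eq_map} act as
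\begin{align*}
\exp\Big(\tfrac\ii2\big(h+\textstyle\sum_ja_jZ_j\big)^2\Big)\exp\Big(\tfrac\ii2\big(h+\textstyle\sum_ja_jX_j\big)^2\Big)
\end{align*}
for a constant $h\ne0$. Every qubit thus feels a common field, to which it also contributes, and $a_j$ sets the strength of both effects. We use three groups of qubits on different scales.
\begin{enumerate}[(i)]
\item A very large group of \emph{reference} qubits has features so small that it stays in $\ket0$. Together they supply a strong static $Z$-field. Since angles count only modulo $\pi$, this field can be made to act as a Pauli $Z$ on some qubits and as the identity on others.
\item On the order of $T^{1/2}$ \emph{clock} qubits have $a_j\sim T^{-1}$, and the static field acts trivially on them. They precess about the $X$-axis at frequencies set by their features. Their total $Z$-field is a Fourier series in time, whose coefficients are proportional to the numbers of repeated features.
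\item The $\ell+1$ \emph{work} qubits have $a_j\sim T^{-1/2}$. For them the static field is a spin echo~\cite{hahn}, which cancels the precession and retains the couplings. The clock field then switches individual couplings on and off, as in average Hamiltonian theory~\cite{waugh}.
\end{enumerate}
Driving a system with a quantum clock is an old idea~\cite{feynman,woods}. Here the clock has to be built from the same rank-one interaction as the system. The scales are chosen so that its effect on the work qubits is of order one, whereas the disturbance of its own state is of order $T^{-1/4}$.

\begin{remark}[Trainable models]
The trainable rotation angles of any polynomial-size quantum neural network can be treated as further inputs. Hence every such network is approximated by an affine layer with trainable biases, followed by the ZZ feature map and a computational basis measurement.
\end{remark}

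\subsection{Consequences for classical simulation}
Consider two promise problems. The \emph{kernel problem} is to decide, given $x,x'\in I^S$ and $r\le S$, whether $\cK(x,x')\ge\frac23$ or $\cK(x,x')\le\frac13$. The \emph{network problem} is the same question for the output probability $p(-1|x;0)$ of the network of Section~\ref{sec_model} with $D=1$ and $\theta=0$.

\begin{corollary}[Hardness at growing depth]\label{cor_hard}
The following holds for both problems.
\begin{enumerate}[(i)]
\item For every fixed $\beta\in(0,1]$, the problem restricted to $r\le S^\beta$ is $\mathsf{PromiseBQP}$-complete. In particular, classical networks of polynomial size cannot solve it unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$.
\item Suppose that, for some $\kappa>0$, some language in $\mathsf{BQP}$ has no classical randomised algorithm running in time $2^{O(N^\kappa)}$ on inputs of length $N$. Then there is a constant $C'$ such that the problem restricted to $r\le(\log S)^{C'}$ has no classical randomised polynomial-time algorithm.
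\end{enumerate}
\end{corollary}

See Appendix~\ref{app_hard} for the proof. The hypothesis in (ii) is the usual assumption about factoring. Under it, and together with~\cite{iqp}, efficient simulation of the kernel ends somewhere between constant and polylogarithmic depth.

\begin{remark}[Scope]\label{rmk_scope}
These are statements about suitably chosen features, and the polynomials involved are large. They do not imply hardness for typical or unpadded data. The proof uses features near $c$, so it does not cover $c=\pi$ with $I=[-1,1]$, the combination described in the text, as opposed to the diagram, of~\cite[Appendix~A.1]{abbas}. Nor does it address the conjecture of~\cite{havlicek} on two layers with arbitrary, non-factorising angles.
\end{remark}

\section{Capacity and trainability}\label{sec_capacity}
A model that is hard to simulate may still be impossible to train~\cite{mcclean}. We now show that the ZZ feature map supports hardness, high capacity and fast training together.

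\subsection{The Fisher information and the effective dimension}
Let $\Theta=[-1,1]^d$, and let $\E_\theta$ denote the uniform average over $\Theta$. The Fisher information matrix is $F(\theta)=\E[\nabla_\theta\log p\,(\nabla_\theta\log p)^{\trans}]$, where $p=p(y|x;\theta)$, the input $x$ follows the data distribution and $y$ follows the model. The effective dimension~\cite{berezniuk,abbas} is
\begin{align}\label{eq_effdim}
d_{\gamma,n}:=\frac{2\log\E_\theta\sqrt{\det(\id_d+\kappa_n\hat F(\theta))}}{\log\kappa_n},\qquad
\kappa_n:=\frac{\gamma n}{2\pi\log n},\qquad \hat F:=\frac{d\,F}{\E_\theta\,\tr F}.
\end{align}
Its limit as $n\to\infty$ is at most $d$.

\subsection{A learning task with a provable advantage}
Following the idea of~\cite{liu}, we base the task on the discrete logarithm. Let $P$ be a prime, $g$ a generator of $\Z_P^*$ and $d\ge2$ a power of two. The input $u$ is uniform on $\Z_P^*$ and is written in binary. With $\log_gu\in\{0,\dots,P-2\}$, its label is
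\begin{align*}
y(u):=s_{k(u)},\qquad k(u):=\Big\lfloor\frac{d\log_gu}{P-1}\Big\rfloor ,
\end{align*}
where $s=(s_0,\dots,s_{d-1})\in\{\pm1\}^d$ is unknown.

The model prepares $\ket{\psi_{x(u)}}$, applies one trainable $\mathrm{RY}$ gate to each of $d$ designated qubits and outputs the parity of those qubits. This is the variational form of Section~\ref{sec_model} with $D=0$, except that the other qubits are neither rotated nor read. The empirical risk $R_n(\theta)$ is the probability that one run of the model returns the wrong label, averaged over $n$ independent training examples.

\begin{theorem}[Capacity, trainability and advantage]\label{thm_learning}
Let $\varepsilon\in(0,\frac12]$ and $P-1\ge2d/\varepsilon$. There are $S,r\le\poly(\log P,d,1/\varepsilon)$ and a preprocessing of the form~\eqref{eq_preprocess}, computable classically in polynomial time and independent of $s$, such that the following holds with an absolute constant $C$.
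\begin{enumerate}[(i)]
\item On a subset of $\Theta$ of relative volume at least $1-\varepsilon$, all eigenvalues of $F(\theta)$ lie in $[1-\varepsilon,1+\varepsilon]$.
\item Whenever $\kappa_n\ge\ee$, we have $d_{\gamma,n}\ge(1-4\varepsilon)d$.
\item Fix any $s$ and $n\ge Cd\log(d/\varepsilon)$. Start from a uniformly random point of $\Theta$ and iterate $\theta\leftarrow\theta-\nabla R_n(\theta)$ in $\R^d$ for at least $C\log(d/\varepsilon)$ steps. With probability at least $1-\varepsilon$, the resulting model errs with probability at most $\varepsilon$ on every input. This remains true if each gradient entry is evaluated with error at most $\varepsilon^3/(256d^3)$.
\item Let $s_k=+1$ for $k<d/2$ and $s_k=-1$ otherwise. Consider a sequence of instances with $d,1/\varepsilon\le\poly(\log P)$. If classical networks of size $\poly(\log P)$ predict $y(u)$ from $x(u)$ with accuracy $\frac12+1/\poly(\log P)$, then circuits of size $\poly(\log P)$ compute $\log_g$ along this sequence.
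\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app_learning}. Statement (i) concerns the unnormalised Fisher information, so the spectrum is flat and also stays away from zero as the system grows. The tolerance in (iii) means that polynomially many measurement shots suffice. In (iv), the classical competitors are not limited to $d$ parameters.

\section{Conclusion}
The ZZ feature map was adopted because it seemed hard to simulate, and its shallow versions turned out not to be. We have shown that with enough layers it is as powerful as any efficient quantum encoding, up to an affine change of the data and polynomial overhead. A network built on it can have essentially full effective dimension, train quickly, and learn labels that are out of reach of all efficient classical networks under a standard assumption. The constant features matter here. Although they carry no information about the input, they determine what the circuit computes.

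Several questions remain. We do not know whether every unbounded depth already defeats polynomial-time simulation, whether the assumption $c\in I$ can be dropped, or whether the nearest-neighbour version run on hardware in~\cite{abbas} is universal too. It would also be useful to know whether a modest number of trained padding features helps on natural data.

\appendix
\section{Proof of Theorem~\ref{thm_universal}}\label{app_universal}
The proof has three lemmas. The first compiles the feature circuit into a single scalar control function. The second shows that suitable constant features act on the work qubits as a classical field. The third shows that this field implements the control.

A quantity is \emph{polynomially bounded} if it is at most a fixed polynomial in $m/\varepsilon$. We write $O^*(\cdot)$ for a bound that holds up to such a factor, uniformly in $r$, $S$ and $u$. Errors in products of unitaries add. For Hermitian $K_1,K_2$ we use the standard estimates
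\begin{align}\label{eq_trotter}
\|\ee^{\ii K_1}-\ee^{\ii K_2}\|\le\|K_1-K_2\|,\qquad
\|\ee^{\ii(K_1+K_2)}-\ee^{\ii K_1}\ee^{\ii K_2}\|\le\|K_1\|\,\|K_2\| .
\end{align}
Likewise, two time-dependent Hamiltonians generate evolutions that differ by at most the time integral of the norm of their difference.

\subsection{Compiling a circuit into one control function}
Let $q:=\ell+1$, and define the odd integers
\begin{align*}
w_j:=8q^3+4qj^2+2j+1\quad(1\le j\le q),\qquad\text{with sum}\quad w:=\sum_jw_j\le15q^4 .
\end{align*}
This is a Sidon set in the style of~\cite{erdos}. If $w_j+w_k=w_{j'}+w_{k'}$, then reduction modulo $4q$ gives $j+k=j'+k'$. Hence $j^2+k^2=j'^2+k'^2$, and so $\{j,k\}=\{j',k'\}$ as multisets. Moreover, sums exceed $16q^3$, while differences are at most $6q^3$ in modulus. It follows that
\begin{align}\label{eq_sidon}
\text{the integers }\pm w_j\pm w_k\ (j<k)\text{ are nonzero and pairwise distinct.}
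\end{align}
On $q$ qubits, put $G_Z:=\sum_jw_jZ_j$, $G_X:=\sum_jw_jX_j$ and $E_u:=\sum_{j\le\ell}u_jZ_j$. For $\varphi\in\R$ and a parameter $\mu\in(0,1]$, define
\begin{align}
G(\varphi)&:=\ee^{-\ii\varphi G_Z}G_X\ee^{\ii\varphi G_Z}=\sum_jw_j\big(\cos(2w_j\varphi)X_j+\sin(2w_j\varphi)Y_j\big),\label{eq_G}\\
\cH_u(\varphi)&:=G_Z^2+\mu E_u+G(\varphi)^2 .\nonumber
\end{align}
Then $\|\cH_u(\varphi)\|\le2w^2+q$ and
\begin{align}\label{eq_lipschitz}
\|\cH_u(\varphi)-\cH_u(\varphi')\|\le\min\{2w^2,\,2w^3|\varphi-\varphi'|\}.
\end{align}
For a function $\varphi:[0,L]\to\R$, let $\cV_u[\varphi]$ be the solution at time $L$ of $V'(\tau)=\ii\cH_u(\varphi(\tau))V(\tau)$ with $V(0)=\id$.

\begin{lemma}\label{lem_control}
One can compute, in time $\poly(m/\varepsilon)$, a number $\mu\in(0,1]$ and polynomially bounded $L\ge1$, $K\in\mathbb N$ and $\beta_1,\dots,\beta_K\ge0$ such that the function
\begin{align}\label{eq_control}
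\varphi(\tau):=\sum_{k=1}^K\beta_k\sin\frac{k\pi\tau}{2L}
\end{align}
satisfies $\ee^{\ii\varphi(L)G_Z}\cV_u[\varphi]\ket0^{\otimes q}\approx_{\varepsilon/2}J\ket{\phi_u}$ for all $u\in[-1,1]^\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: rewriting the circuit.} With $\bar X:=\prod_{k\le\ell,\,k\ne j}X_k$ we have
\begin{align*}
\ee^{\ii\alpha u_jZ_j}=\bar X\ee^{\ii\alpha E_u/2}\bar X\ee^{\ii\alpha E_u/2},
\end{align*}
and conjugation by $X_j$ reverses the sign of $\alpha$. Furthermore, for $j,k\le\ell$,
\begin{align*}
JX_j=X_jX_qJ,\qquad JY_j=Y_jX_qJ,\qquad JX_jX_k=X_jX_kJ,\qquad JE_u=E_uJ .
\end{align*}
Up to a phase, $J\ket{\phi_u}$ is therefore obtained from $\ket0^{\otimes q}$ by $O(m^2)$ gates of two kinds. The first is $\ee^{\ii\alpha\Gamma}$, with $|\alpha|\le\pi$ and $\Gamma\in\{X_jX_k,Y_jX_k\}$ for some $j<k\le q$. The second is $\ee^{\ii\alpha E_u}$ with $0\le\alpha\le\pi$. We may assume that there is at least one gate of the first kind.

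\emph{Step 2: removing the drift.} We approximate these gates by evolutions under
\begin{align}\label{eq_segment}
G_Z^2+\mu E_u+\xi\Gamma,\qquad|\xi|\le1 .
\end{align}
The term $G_Z^2$ cannot be switched off, but it has integer eigenvalues, so $\ee^{2\pi\ii G_Z^2}=\id$.

To implement $\ee^{\ii\alpha\Gamma}$, repeat the following $K_1$ times: evolve with $\xi=\alpha/\pi$ for time $\pi/K_1$, and then with $\xi=0$ for time $2\pi-\pi/K_1$. For $\mu=0$, one repetition equals
\begin{align*}
\ee^{-\ii\pi G_Z^2/K_1}\,\ee^{\ii(\pi G_Z^2+\alpha\Gamma)/K_1},
\end{align*}
which by~\eqref{eq_trotter} is within $\pi^2w^2/K_1^2$ of $\ee^{\ii\alpha\Gamma/K_1}$. For general $\mu$, the error of the gate is thus at most $\pi^2w^2/K_1+2\pi K_1\mu q$. To implement $\ee^{\ii\alpha E_u}$, evolve with $\xi=0$ for a time in $2\pi\mathbb N$ that is within $2\pi$ of $\alpha/\mu$. The error is at most $2\pi\mu q$.

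Choose first $K_1$ and then $1/\mu$ polynomially large, so that the total error is at most $\varepsilon/6$. The schedule has polynomially many segments, and its total duration $L\ge2\pi$ is polynomially bounded.

\emph{Step 3: selecting one coupling.} By~\eqref{eq_G},
\begin{align*}
G(\varphi)^2=\sum_jw_j^2\,\id+\sum_{j<k}\ \sum_{\Gamma\in\{X_j,Y_j\}\cdot\{X_k,Y_k\}}2w_jw_k\,g_\Gamma(\varphi)\,\Gamma ,
\end{align*}
where $g_\Gamma(\varphi)$ is the product of the cosine or sine of $2w_j\varphi$ and the cosine or sine of $2w_k\varphi$. Let $N:=2w+1$ and consider the uniform average over the points $\pi l/N$, $0\le l<N$. By~\eqref{eq_sidon}, the functions $\ee^{2\ii(\pm w_j\pm w_k)\varphi}$ and the constant $1$ are orthonormal for this average. Hence the $g_\Gamma$ are pairwise orthogonal, with mean $0$ and mean square $\frac14$. For $\Gamma$ acting on qubits $j$ and $k$, the numbers
\begin{align*}
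p_l:=\frac1N\Big(1+\frac{2\xi}{w_jw_k}\,g_\Gamma(\pi l/N)\Big)
\end{align*}
are therefore positive and sum to one, and $\sum_lp_l\cH_u(\pi l/N)$ equals~\eqref{eq_segment} up to a multiple of the identity.

Replace each segment, of duration $s$ say, by $K_2$ identical cycles. In each cycle the control takes the value $\pi l/N$ for time $p_ls/K_2$, successively for $l=0,\dots,N-1$. By~\eqref{eq_trotter}, the total error is at most $L^2(2w^2+q)^2/K_2$, which is at most $\varepsilon/6$ for a polynomially bounded $K_2$. We have obtained a step function $\varphi_0:[0,L]\to[0,\pi)$ with fewer than $M$ jumps, where $M$ is a polynomially bounded integer, such that $\cV_u[\varphi_0]\ket0^{\otimes q}\approx_{\varepsilon/3}J\ket{\phi_u}$.

\emph{Step 4: making the Fourier coefficients non-negative.} Let $\zeta\in(0,1)$. Set $\varphi_1:=\varphi_0+2\pi M$ on $[0,L-\zeta)$ and $\varphi_1:=2\pi M$ on $[L-\zeta,L]$. Since $\cH_u$ is $2\pi$-periodic,
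\begin{align*}
\|\cV_u[\varphi_1]-\cV_u[\varphi_0]\|\le2w^2\zeta,\qquad\text{and}\qquad\ee^{\ii\varphi_1(L)G_Z}=\id .
\end{align*}
Extend $\varphi_1$ to a $4L$-periodic function that is odd about $0$ and even about $L$. Its Fourier series contains only the terms $\sin(k\pi\tau/2L)$ with $k$ odd. Let $\tau_l\in(0,L)$ be the jump points of $\varphi_1$ and $h_l$ the jumps. There are at most $M$ of them, and $|h_l|\le\pi$. Integration by parts gives, for odd $k$, the coefficient
\begin{align*}
b_k=\frac2L\int_0^L\varphi_1(\tau)\sin\frac{k\pi\tau}{2L}\,\di\tau
=\frac4{\pi k}\Big(\varphi_1(0^+)+\sum_lh_l\cos\frac{k\pi\tau_l}{2L}\Big)\in[0,16M].
\end{align*}
Put $b_k:=0$ for even $k$, and let $\varphi$ be the Fej\'er mean, that is,~\eqref{eq_control} with $\beta_k:=(1-k/K)b_k$.

The Fej\'er kernel is a probability density whose mass at distance at least $\zeta$ from the origin is $O(L/(K\zeta))$. Thus $|\varphi-\varphi_1|=O(ML/(K\zeta))$ at every point whose distance from all jumps of the extended function is at least $\zeta$. These points include $\tau=L$ and cover $[0,L]$ up to a set of measure $O(M\zeta)$. By~\eqref{eq_lipschitz},
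\begin{align*}
\big\|\ee^{\ii\varphi(L)G_Z}\cV_u[\varphi]-\cV_u[\varphi_0]\big\|=O\Big(w^2M\zeta+\frac{w^3ML^2}{K\zeta}\Big).
\end{align*}
Choosing first $1/\zeta$ and then $K$ polynomially large makes this at most $\varepsilon/6$.
\end{proof}

\subsection{The choice of features}
Complex conjugation reverses the sign of $\lambda$, fixes $J$ and maps feature circuits to feature circuits. We may therefore assume $\lambda>0$. By~\eqref{eq_assumption}, there is a sign $\varsigma$ such that $c+\varsigma t\in I$ for all sufficiently small $t\ge0$. We use features
\begin{align}\label{eq_units}
x_j=c+\varsigma a_j/\sqrt\lambda\quad\text{with }a_j\ge0,\qquad\text{and put}\quad h:=\varsigma\sqrt\lambda .
\end{align}
Let $A_Z:=\sum_ja_jZ_j$ and $A_X:=\sum_ja_jX_j$. Since $\ee^{\ii\lambda cZ}=\pm\id$, the operator $U_x$ equals $\exp(\ii hA_Z+\frac\ii2A_Z^2)$ up to a phase. With the even integer $T:=r/2$ we get, again up to a phase,
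\begin{align}\label{eq_double}
\ket{\psi_x}=\Big(\ee^{\ii(h+A_Z)^2/2}\,\ee^{\ii(h+A_X)^2/2}\Big)^T\ket0^{\otimes S}.
\end{align}

Fix $\mu$, $L$, $K$ and $\beta_k$ from Lemma~\ref{lem_control}. They do not depend on $T$. By choosing $C$ large, we may assume that $T$ exceeds any given polynomially bounded quantity. Put
\begin{align*}
\Delta:=\frac LT,\qquad\nu:=\frac{\pi}{4|h|T},\qquad b:=\frac\pi\nu=4|h|T .
\end{align*}
Choose $\delta\in\nu(\Z+\frac12)$ with $|\delta-\sqrt{2\Delta}|\le\nu$, and integers $N_k\ge0$ with $\big|N_k-2|h|\beta_k/\delta\big|\le1$. Then
\begin{align}\label{eq_delta}
T^{-1/2}\le\delta=O^*(T^{-1/2}),\qquad\tfrac12\delta^2=\Delta+O^*(T^{-3/2}),\qquad N_k=O^*(T^{1/2}).
\end{align}
We divide the $S$ qubits into three registers, with the convention $u_q:=0$.
\begin{center}
\def\arraystretch{1.4}
\begin{tabular}{l|l|l}
Register & Qubits & Value of $a_j$\\\hline
Work $\sW$ & the first $q$ qubits & $\delta w_j+\mu\Delta u_j/b$\\
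Clock $\sC$ & $N_k$ qubits for each $k=1,\dots,K$ & $k\nu$\\
Reference $\sR$ & the remaining $N_\sR$ qubits & $(b-h)/N_\sR$
\end{tabular}
\end{center}
Since $S\ge32T^5$ and the first two registers contain $O^*(T^{1/2})$ qubits, we have $N_\sR\ge T^5$. All $a_j$ are positive and of size $O^*(T^{-1/2})$. Hence~\eqref{eq_units} defines a point of $I^S$, and it has the form~\eqref{eq_preprocess} with $\eta=\varsigma\mu\Delta/(b\sqrt\lambda)$. All these numbers are efficiently computable.

A superscript on $A_X$ or $A_Z$ restricts the sum to one register. From~\eqref{eq_delta} we obtain
\begin{align}\label{eq_scales}
\sum_{j\in\sW\cup\sC}a_j=O^*(T^{-1/2}),\qquad
\sigma_\sR^2:=\sum_{j\in\sR}a_j^2=O(T^{-3}),\qquad
\sigma^2:=\sum_{j\in\sC\cup\sR}a_j^2=O^*(T^{-3/2}).
\end{align}
Because $b\nu=\pi$, and because each $b\delta w_j$ is an odd multiple of $\pi/2$, we also have the exact identities
\begin{align}\label{eq_alias}
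\ee^{\ii bA_Z^\sC}=\pm\id,\qquad\ee^{\ii b\delta G_Z}=\text{phase}\times\Pi,\qquad\text{where }\Pi:=Z_1\cdots Z_q .
\end{align}

\subsection{The constant features act as a classical field}
For $0\le t\le T$, define a product state on $\sC\cup\sR$ and its mean field by
\begin{align*}
\ket{\chi_t}:=\bigotimes_{j\in\sC}\ee^{\ii hta_jX}\ket0\otimes\ket0^{\otimes N_\sR},\qquad
B_t:=\bra{\chi_t}A_Z^\sC\ket{\chi_t}=\sum_{k=1}^KN_k\,k\nu\cos\frac{k\pi t}{2T}.
\end{align*}
Neither depends on $u$, and $|B_t|=O^*(T^{-1/2})$ by~\eqref{eq_scales}. On the work register, define
\begin{align*}
V_t:=\exp\Big(\ii(b+B_t)A_Z^\sW+\tfrac\ii2(A_Z^\sW)^2\Big)\exp\Big(\ii hA_X^\sW+\tfrac\ii2(A_X^\sW)^2\Big).
\end{align*}

\begin{lemma}\label{lem_field}
We have $\ket{\psi_{x(u)}}\approx_{O^*(T^{-1/4})}V_T\cdots V_1\ket0^{\otimes q}\otimes\ket{\chi_T}$.
\end{lemma}

\begin{proof}
We use two facts. First, if $K_1$ and $K_2$ are commuting Hermitian operators, then for every vector $\psi$,
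\begin{align}\label{eq_commuting}
\|(\ee^{\ii K_1}-\ee^{\ii K_2})\psi\|\le\|(K_1-K_2)\psi\| .
\end{align}
Second, let $\chi$ be a product state and $\Xi=\sum_ja_j(Q_j-\bra\chi Q_j\ket\chi)$, where $Q_j$ is a Pauli operator on qubit $j$ and the sum runs over a subset of $\sC\cup\sR$. In the state $\chi$, the operators in brackets are independent centred random variables, with variance at most $1$ and fourth moment at most $4$. Therefore
\begin{align}\label{eq_moments}
\|\Xi\chi\|\le\sigma,\qquad\|\Xi^2\chi\|\le2\sigma^2 .
\end{align}

Let $\ket v$ be any state of $\sW$, and apply the $X$-factor of~\eqref{eq_double} to $\ket v\ket{\chi_{t-1}}$. Every $X_j$ has mean zero in $\chi_{t-1}$, so~\eqref{eq_moments} applies to $\Xi:=A_X^\sC+A_X^\sR$. Expanding gives
\begin{align*}
\tfrac12(h+A_X)^2=\Big[\tfrac12h^2+hA_X^\sW+\tfrac12(A_X^\sW)^2+hA_X^\sC\Big]+\Big[hA_X^\sR+A_X^\sW\Xi+\tfrac12\Xi^2\Big].
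\end{align*}
Up to a phase, the first bracket generates the right-hand factor of $V_t$ and takes $\chi_{t-1}$ to $\chi_t$. By~\eqref{eq_commuting}, omitting the second bracket costs at most $|h|\sigma_\sR+\|A_X^\sW\|\sigma+\sigma^2$.

Next, apply the $Z$-factor to a state $\ket{v'}\ket{\chi_t}$. On the reference state, $h+A_Z^\sR$ acts as the scalar $b$. With $\Xi:=A_Z^\sC-B_t$, we have
\begin{align*}
\tfrac12(b+A_Z^\sC+A_Z^\sW)^2&=\Big[\tfrac12(b^2+B_t^2)+bA_Z^\sC+(b+B_t)A_Z^\sW+\tfrac12(A_Z^\sW)^2\Big]\\
&\qquad+\Big[(B_t+A_Z^\sW)\Xi+\tfrac12\Xi^2\Big].
\end{align*}
By~\eqref{eq_alias}, the large term $bA_Z^\sC$ contributes only a sign. Hence the first bracket generates the left-hand factor of $V_t$, up to a phase. Omitting the second costs at most $(|B_t|+\|A_Z^\sW\|)\sigma+\sigma^2$.

By~\eqref{eq_scales}, both errors are $O^*(T^{-5/4})$, uniformly in the state of $\sW$. Summing over $t=1,\dots,T$ proves the claim.
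\end{proof}

\subsection{The field implements the control}
\begin{lemma}\label{lem_echo}
With $\varphi$ as in~\eqref{eq_control}, we have $V_T\cdots V_1\approx_{O^*(T^{-1/2})}\ee^{\ii\varphi(L)G_Z}\cV_u[\varphi]$.
\end{lemma}

\begin{proof}
Let $\Phi_t:=\delta\sum_{s=1}^tB_s$ and $\omega_k:=k\pi/(2T)=2|h|k\nu$. Comparing a sum with its integral gives
\begin{align*}
\Big|\omega_k\sum_{s=1}^t\cos(\omega_ks)-\sin(\omega_kt)\Big|\le\omega_k^2t=O^*(T^{-1}).
\end{align*}
Since $\delta N_k/(2|h|)=\beta_k+O^*(T^{-1/2})$, it follows that
\begin{align}\label{eq_tracking}
\Phi_t=\varphi(t\Delta)+O^*(T^{-1/2}),\qquad\text{while}\qquad|\Phi_t-\Phi_{t-1}|=\delta|B_t|=O^*(T^{-1}).
\end{align}

By construction, $bA_Z^\sW=b\delta G_Z+\Delta\mu E_u$ holds exactly. In all other terms of $V_t$ we use $A_Z^\sW=\delta G_Z+O^*(T^{-2})$ and $A_X^\sW=\delta G_X+O^*(T^{-2})$. Together with~\eqref{eq_delta} and~\eqref{eq_alias}, this yields
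\begin{align*}
V_t\approx_{O^*(T^{-3/2})}\Pi\,\ee^{\ii(\Phi_t-\Phi_{t-1})G_Z}\,\Lambda\,\ee^{\ii h\delta G_X+\ii\Delta G_X^2},\qquad\Lambda:=\ee^{\ii\Delta(G_Z^2+\mu E_u)} .
\end{align*}
We pass to the frame $\Omega_t:=\Pi^t\ee^{\ii\Phi_tG_Z}$. As $\Pi$ anticommutes with $G_X$, and $\Omega_t$ commutes with $\Lambda$,
\begin{align*}
\tilde V_t:=\Omega_t^\dagger V_t\Omega_{t-1}\approx_{O^*(T^{-3/2})}\Lambda\,\exp\Big(\ii(-1)^{t-1}h\delta\,G(\Phi_{t-1})+\ii\Delta\,G(\Phi_{t-1})^2\Big).
\end{align*}

Let $t$ be odd and write $G:=G(\Phi_{t-1})$. By~\eqref{eq_tracking}, replacing $G(\Phi_t)$ by $G$ in $\tilde V_{t+1}$ costs $O^*(T^{-3/2})$. Hence
\begin{align*}
\tilde V_{t+1}\tilde V_t\approx_{O^*(T^{-3/2})}\Lambda\,\ee^{\ii\Delta G^2}\,\big(\ee^{-\ii h\delta G}\Lambda\,\ee^{\ii h\delta G}\big)\,\ee^{\ii\Delta G^2}.
\end{align*}
The bracket differs from $\Lambda$ by $O^*(\delta\Delta)=O^*(T^{-3/2})$. This is the echo: the terms of order $\delta$ cancel. Combining the remaining four factors by~\eqref{eq_trotter}, we find
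\begin{align*}
\tilde V_{t+1}\tilde V_t\approx_{O^*(T^{-3/2})}\ee^{2\ii\Delta\cH_u(\Phi_{t-1})}.
\end{align*}
The derivative of $\varphi$ is polynomially bounded. By~\eqref{eq_tracking}, we thus have $\varphi(\tau)=\Phi_{t-1}+O^*(T^{-1/2})$ for $\tau\in[(t-1)\Delta,(t+1)\Delta]$. By~\eqref{eq_lipschitz}, the last exponential is within $O^*(T^{-3/2})$ of the evolution under $\cH_u(\varphi(\tau))$ over this interval.

Multiplying the $T/2$ pairs gives $\tilde V_T\cdots\tilde V_1\approx_{O^*(T^{-1/2})}\cV_u[\varphi]$. Finally, $V_T\cdots V_1=\Omega_T\tilde V_T\cdots\tilde V_1$. Since $T$ is even, $\Omega_T=\ee^{\ii\Phi_TG_Z}$, which is within $O^*(T^{-1/2})$ of $\ee^{\ii\varphi(L)G_Z}$.
\end{proof}

Theorem~\ref{thm_universal} now follows. By Lemmas~\ref{lem_control},~\ref{lem_field} and~\ref{lem_echo}, the state $\ket{\psi_{x(u)}}$ agrees with $J\ket{\phi_u}\otimes\ket{\chi_T}$ up to a phase and an error $\varepsilon/2+O^*(T^{-1/4})$. This is at most $\varepsilon$ if $C$ is large enough. The product state $\ket\chi:=\ket{\chi_T}$ does not depend on $u$, and $J$ is an isometry. Moduli of overlaps are therefore reproduced within $2\varepsilon$, and their squares within $4\varepsilon$. \qed

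\section{Proof of Corollary~\ref{cor_hard}}\label{app_hard}
Both problems lie in $\mathsf{PromiseBQP}$, because the circuits have polynomial size. For hardness, let $V$ be a quantum circuit that accepts when a designated output qubit is measured as $1$. We may assume that its acceptance probability $p_{\rm acc}$ is at least $0.99$ or at most $0.01$. Add an ancilla, and consider the feature circuit that applies $V$ followed by
\begin{align*}
\exp\big(\tfrac{\ii\pi}4u_1(\id+Z_{\rm out})X_{\rm anc}\big).
\end{align*}
This gate is a product of two Clifford conjugates of $\ee^{\ii\pi u_1Z_1/4}$. It is trivial for $u_1=0$. For $u_1=1$ it flips the ancilla on the rejecting subspace and is trivial on the accepting one. Thus $\langle\phi_0|\phi_{e_1}\rangle=p_{\rm acc}$, where $e_1=(1,0,\dots,0)$.

Apply Theorem~\ref{thm_universal} with $\varepsilon=0.01$, and round the features within $I$ so that the states move by at most a further $0.01$. Then $\cK(x(0),x(e_1))$ is within $0.08$ of $p_{\rm acc}^2$, so the kernel problem decides whether $V$ accepts.

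For the network problem, note that permuting the features permutes the qubits of $\ket{\psi_x}$. We may therefore place the output qubit last. At $\theta=0$, the variational form reduces to its CNOT layer, which maps $z$ to $z'$ with $z'_k=z_k\oplus z'_1\oplus\dots\oplus z'_{k-1}$. The parity of $z'$ is thus $z_S$, and $p(-1|x(0);0)$ is within $0.04$ of $p_{\rm acc}$.

In both reductions, $r$ is polynomial in the size of $V$, any $S\ge r^5$ is allowed, and the running time is $\poly(S)$. Taking $S=r^{\lceil5/\beta\rceil}$ proves (i). For (ii), let $V$ decide the given language on an input of length $N$, and take $S=2^{\lceil N^\kappa\rceil}$. For large $N$ we have $S\ge r^5$ and $r=N^{O(1)}\le(\log S)^{C'}$. An algorithm running in time $\poly(S)$ would then decide the language in time $2^{O(N^\kappa)}$. \qed

\section{Proof of Theorem~\ref{thm_learning}}\label{app_learning}
\subsection{Construction of the model}
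Put $\rho:=\varepsilon/(4d)$ and $\zeta:=\varepsilon\rho^2/(16d)=\varepsilon^3/(256d^3)$. Let $v_0,\dots,v_{d-1}\in\{\pm1\}^d$ be the rows of a Hadamard matrix. For $v\in\{\pm1\}^d$, with entries $v(j)$, define
\begin{align*}
\ket{v}_Y:=\bigotimes_{j=1}^d\frac{\ket0+\ii v(j)\ket1}{\sqrt2},\qquad\ket{C_v}:=\frac{\ket v_Y+\ket{-v}_Y}{\sqrt2}.
\end{align*}
The parity $Z^{\otimes d}$ exchanges $\ket v_Y$ and $\ket{-v}_Y$, so $\ket{C_v}$ has even parity. The $\mathrm{RY}$ layer multiplies $\ket{\pm v}_Y$ by $\ee^{\mp\ii\theta\cdot v/2}$, after which the parity has mean $\cos(\theta\cdot v)$. This is the familiar interferometric signal of a cat state~\cite{bollinger}.

Consider the feature circuit that loads $u$, computes $k(u)$ by an amplified coherent run of Shor's algorithm~\cite{shor}, copies the result, uncomputes the workspace and prepares $\ket{C_{v_{k(u)}}}$ on $d$ fresh qubits. It has polynomial size, and its output is within $\zeta/4$ of $\ket{C_{v_{k(u)}}}$ tensored with a computational basis state. The latter state has definite parity, so $J$ merely appends another basis state to it.

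Apply Theorem~\ref{thm_universal} with accuracy $\zeta/4$, and designate these $d$ qubits. Write $p(y|x(u);\theta)=\frac12(1+yf(u,\theta))$. As a function of a single angle, $f$ has the form $\alpha\cos\theta_j+\alpha'\sin\theta_j$ and is bounded by $1$. Consequently,
\begin{align}\label{eq_shift}
\partial_jf(u,\theta)=f(u,\theta+\tfrac\pi2e_j),\qquad f^2+(\partial_jf)^2\le1 .
\end{align}
The total error in the state is at most $\zeta/2$. With $v=v_{k(u)}$, we obtain for all $u\in\Z_P^*$ and $\theta\in\R^d$
\begin{align}\label{eq_cos}
|f(u,\theta)-\cos(\theta\cdot v)|\le\zeta,\qquad|\partial_jf(u,\theta)+v(j)\sin(\theta\cdot v)|\le\zeta .
\end{align}

Let $\pi_k$ be the probability that $k(u)=k$. Counting integers in an interval gives $|d\pi_k-1|\le d/(P-1)\le\varepsilon/2$. Finally, let
\begin{align*}
\Theta_0:=\{\theta\in\Theta:|\sin(\theta\cdot v_k)|\ge\rho\text{ for all }k\}.
\end{align*}
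Given all but one coordinate of a uniform $\theta$, the number $\theta\cdot v_k$ is uniform on an interval of length $2<\pi$. So $|\sin(\theta\cdot v_k)|<\rho$ has probability at most $\arcsin\rho\le2\rho$, and $\Theta_0$ has relative volume at least $1-2d\rho=1-\varepsilon/2$.

\subsection{The Fisher spectrum and the effective dimension}
For a binary output,
\begin{align*}
F(\theta)=\E_u\,\frac{\nabla f\,(\nabla f)^{\trans}}{1-f^2},
\end{align*}
where inputs with $f^2=1$ contribute zero. For $\theta\in\Theta_0$, the bounds~\eqref{eq_cos} imply
\begin{align*}
|\partial_if\,\partial_jf-v(i)v(j)(1-f^2)|\le4\zeta,\qquad1-f^2\ge\rho^2-2\zeta\ge\rho^2/2 .
\end{align*}
Each entry of $F(\theta)$ is thus within $8\zeta/\rho^2=\varepsilon/(2d)$ of the corresponding entry of $\sum_k\pi_kv_kv_k^{\trans}$. The latter matrix has eigenvalues $d\pi_k$. Hence $\|F(\theta)-\id_d\|\le\varepsilon$, which proves (i).

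By~\eqref{eq_shift}, $\tr F(\theta)\le d$ for every $\theta$, so $\hat F\ge F$. Restricting the average in~\eqref{eq_effdim} to $\Theta_0$ gives
\begin{align*}
d_{\gamma,n}\ge\frac{2\log(1-\varepsilon)+d\log((1-\varepsilon)\kappa_n)}{\log\kappa_n}\ge d-2\varepsilon(d+2)\ge(1-4\varepsilon)d ,
\end{align*}
where we used $\log\kappa_n\ge1$, $\log(1-\varepsilon)\ge-2\varepsilon$ and $d\ge2$. This proves (ii).

\subsection{Training}
Let $\hat\pi_k$ be the fraction of training inputs with $k(u)=k$. Since $d\pi_k\in[\frac34,\frac54]$, the Chernoff bound shows that $d\hat\pi_k\in[\frac12,\frac32]$ for all $k$ with probability at least $1-\varepsilon/2$. Assume that this holds and that the initial point lies in $\Theta_0$. Together, these events have probability at least $1-\varepsilon$.

We have $R_n(\theta)=\frac1{2n}\sum_{i=1}^n(1-y(u^{(i)})f(u^{(i)},\theta))$. By~\eqref{eq_cos}, the evaluated gradient differs from
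\begin{align*}
\frac12\sum_k\hat\pi_ks_k\sin(\theta\cdot v_k)\,v_k
\end{align*}
by at most $2\zeta$ in each entry, including the permitted evaluation error. Let $\omega_k\in[-\pi,\pi]$ be congruent modulo $2\pi$ to $\theta\cdot v_k$ if $s_k=1$, and to $\theta\cdot v_k-\pi$ if $s_k=-1$. Because the $v_k$ are orthogonal with squared norm $d$, one step acts, modulo $2\pi$, as
\begin{align*}
\omega_k\mapsto\omega_k-\tfrac12d\hat\pi_k\sin\omega_k+\epsilon_k,\qquad|\epsilon_k|\le2d\zeta\le\rho/32 .
\end{align*}
Now $\frac12d\hat\pi_k\in[\frac14,\frac34]$, and $\frac14\sin t\ge\frac5{32}\min\{t,\pi-t\}$ on $[0,\pi]$. The new value $\omega_k'$ therefore satisfies
\begin{align*}
|\omega_k'|\le|\omega_k|-\tfrac5{32}\min\{|\omega_k|,\pi-|\omega_k|\}+\tfrac1{32}\rho .
\end{align*}
Initially $|\omega_k|\le\pi-\rho$. While $|\omega_k|\ge\pi/2$, each step multiplies $\pi-|\omega_k|$ by at least $9/8$. While $\rho\le|\omega_k|\le\pi/2$, each step multiplies $|\omega_k|$ by at most $7/8$. Once $|\omega_k|\le\rho$, this bound persists. After $O(\log(1/\rho))=O(\log(d/\varepsilon))$ steps, the error probability on any input is therefore at most
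\begin{align*}
\tfrac12(1-\cos\rho+\zeta)\le\rho^2/4+\zeta/2\le\varepsilon .
\end{align*}
This proves (iii).

\subsection{Comparison with classical networks}
For the vector $s$ in (iv), the label indicates whether $\log_gu<(P-1)/2$. Blum and Micali~\cite{blum} proved that an oracle which computes this predicate on a fraction $\frac12+1/\poly(\log P)$ of $\Z_P^*$ yields a randomised polynomial-time algorithm for the discrete logarithm to base $g$. The map $u\mapsto x(u)$ is efficiently computable, so a classical network as in (iv) provides such an oracle. Amplifying the success probability and fixing the random bits gives the required circuits. \qed

\end{document}
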